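# Eigenspace Restructuring without Convolution: the Learning Index of Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide convolutional network (CNN) learns an interaction among $d$ input coordinates at cost $d^{\mathcal L}$, where the *learning index* $\mathcal L$ is the length of a spanning tree in the network's graph (Xiao, 2021). An attention layer reads all positions at once, so its graph suggests no such principle. We determine the learning index of a linearized softmax attention layer on binary sequences, for sinusoidal and rotary encodings, at every logit scale $\beta\sqrt{\log d}$ and for every interaction of bounded degree. A spanning tree appears nevertheless. For $\beta\ge\sqrt2$, the eigenvalue attached to an interaction is $d^{-1+o(1)}$ divided by the product of the gaps between its positions. One attention layer then matches all of Xiao's CNNs at once, and stochastic gradient descent (SGD) attains the best sample exponent possible for any algorithm. For $\beta<\sqrt2$ this fails, and we give the index in closed form. Finally, in a general family of multiscale encodings, only geometrically spaced frequencies reach the optimal index at the least possible logit variance, $2\log d$.

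## 1. Introduction

Which functions does an architecture learn first, and at what cost? Xiao [1] answered this for infinitely wide multilayer perceptrons (MLPs) and deep CNNs. Each interaction has a learning index, read off from the network's graph, that fixes its eigenvalue and the time and data needed to learn it. Finer convolutional hierarchies have smaller indices. Xiao suggested that the framework should extend to self-attention and left the form of the index open.

The graph of an attention layer does not distinguish near positions from far ones. Any notion of space must come from the positional encoding, acting through a softmax of correlated random logits. We show that this mechanism can build an entire hierarchy inside one layer. For $S=\{i_1<\dots<i_m\}\subseteq[d]$, put

$$\chi_S(x)=\prod_{i\in S}x_i,\qquad \ell(S)=1+\sum_{j<m}\log_d(i_{j+1}-i_j).$$

Thus $\ell(S)-1$ is the length of the minimum spanning tree of $S$ in logarithmic distance. Our contributions are as follows.

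1. We find the learning index $\mathcal L(S)$ of attention and show that $\chi_S$ is concentrated on eigenvalues $d^{-\mathcal L(S)+o(1)}$ (Theorem 1).
2. For the sinusoidal and rotary encodings, $\mathcal L=\ell$ exactly when $\beta\ge\sqrt2$. We characterize all multiscale profiles with this property (Theorem 2).
3. With $d^r$ steps, SGD learns the interactions of index below $r$ and none above it, also with finitely many heads. No algorithm improves on the exponent $\ell$. For additive encodings, the positive result holds under every input distribution (Theorem 3).
4. The index $\ell$ is at most that of every CNN in [1]. Against each fixed CNN, the gain is unbounded as the degree grows (Sec. 6).

Sec. 2 gives an example, and Secs. 3 and 4 set up the model. Sec. 5 states the results and Sec. 6 interprets them. Related work and limitations are in Secs. 7 and 8. The proofs are in the appendices.

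## 2. Motivation and a Toy Example

Let $g=d^{1/3}$. The table lists the learning indices of three interactions. The CNN has receptive fields $d^{1/4},d^{1/2},d^{3/4},d$, and each interaction is placed as favorably for it as possible.

| Architecture | $x_ix_{i+1}x_{i+2}x_{i+3}$ | $x_ix_{i+g}x_{i+2g}$ | $x_ix_{i+d/2}$ |
|---|---|---|---|
| MLP [1] | 4 | 3 | 2 |
| Four-layer CNN [1] | 7/4 | 2 | 2 |
| Attention, logits of order one | 8 | 6 | 4 |
| Attention, $\beta=1$ | 9/8 | 15/8 | 9/4 |
| Attention, $\beta\ge\sqrt2$ | 1 | 5/3 | 2 |

Here is a heuristic for the last row. A head responds to $\chi_S$ only if it attends to every position of $S$. Geometric frequencies put equal variance into each octave, so the logits resemble a branching random walk on a tree of depth one with $d$ leaves. When $\beta$ is large, a position receives attention only if its walk climbs at the maximal speed. This has probability $d^{-1}$ per unit depth. Nearby positions share part of their walk and pay for that part once, so the total probability is $d^{-\ell(S)}$.

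## 3. Linear and Linearized Models

Write $n=\log d$. Inputs lie in $\{\pm1\}^d$. Unless stated otherwise they are uniform, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ on functions refer to $L^2$ of the input law. A kernel $\mathcal K$ acts as an operator on $L^2$. Its reproducing kernel norm $\|g\|_{\mathcal K}^2=\langle g,\mathcal K^{-1}g\rangle$ depends only on the kernel and decreases when the kernel increases.

Suppose $\mathcal K(x,x)=O(n)$. Given a target $f$, SGD with *budget* $T$ draws independent inputs $x^{(t)}$ and computes

$$f_0=0,\qquad f_{t+1}=f_t-\eta\,(f_t-f)(x^{(t)})\,\mathcal K(x^{(t)},\cdot),\qquad \eta=n^{-2}.$$

It returns $\bar f=T^{-1}\sum_{t<T}f_t$. The budget counts both steps and samples.

We use the classical online estimate [17]. Expanding a square gives, for every $g$ of finite norm,

$$\|f_{t+1}-g\|_{\mathcal K}^2\le\|f_t-g\|_{\mathcal K}^2-\eta(1-o(1))\,(f_t-f)(x^{(t)})^2+\eta\,(g-f)(x^{(t)})^2 .$$

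Sum over $t$, once for general $g$ and once for $g=0$. For any input law, this gives

$$\mathbb E\|\bar f-f\|^2\le(1+o(1))\Big(\|g-f\|^2+\frac{\|g\|_{\mathcal K}^2}{\eta T}\Big),\qquad \mathbb E\|\bar f\|_{\mathcal K}^2\le T\|f\|^2. \tag{1}$$

## 4. Neural Computations with Attention

We study one attention layer read out at a fixed query, such as a class token. A positional encoding is a family of unit vectors $p_1,\dots,p_d$. Position $i$ has a key feature $k_i$ and a value feature $e_i$ of one of two kinds.

- **Additive** [2]: $k_i=e_i=(x_i,p_i)$. Content and position occupy orthogonal subspaces.
- **Rotary** [3]: $e_i=(\mathbf 1[x_i=1],\mathbf 1[x_i=-1])$ and $k_i=e_i\otimes p_i$. Here $p_i=R_i^\top q_0$, where $R_i$ is the rotation at position $i$ and $q_0$ is the query.

With logit scale $\tau\ge1$, a head computes

$$a(x)=\operatorname{softmax}\big((\tau\langle w,k_i\rangle)_{i\le d}\big),\qquad A_w(x)=\sum_ia_i(x)e_i .$$

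The network is $b+H^{-1/2}\sum_{h\le H}\langle v_h,A_{w_h}(x)\rangle$, with standard Gaussian parameters. Training $b$ and the $v_h$ gives the kernel $K_H$. As $H\to\infty$, we obtain the NNGP kernel $K$ and, when the $w_h$ are also trained, the neural tangent kernel $\Theta$:

$$K_H(x,y)=1+\frac1H\sum_h\langle A_{w_h}(x),A_{w_h}(y)\rangle,\qquad K=\mathbb EK_H,$$

$$\Theta(x,y)=K(x,y)+\tau^2\,\mathbb E\langle C_w(x),C_w(y)\rangle,\qquad C_w=\sum_ia_ik_ie_i^\top-\Big(\sum_ia_ik_i\Big)A_w^\top .$$

**The sinusoidal encoding.** Take many frequencies, geometrically spaced between $1/d$ and $\pi$. In the rotary case, give the query equal energy in each rotation plane. Both constructions then have the limiting Gram matrix

$$\langle p_i,p_j\rangle=\frac1{\log(\pi d)}\int_{1/d}^{\pi}\cos(\omega(i-j))\,\frac{\mathrm d\omega}{\omega}. \tag{2}$$

## 5. Main Results

Throughout, $d\to\infty$ and sets $S$ are nonempty, with size at most a fixed $m$. Error terms are uniform over such sets. The *overlap* of two positions is

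$$q(i,j)=1-\log_d\max(1,|i-j|).$$

### 5.1 Assumptions

**Assumption-$p$.**

(a) There is a continuous nondecreasing *profile* $V:[0,1]\to[0,\infty)$ with $V(0)=0$ such that $\tau^2\langle p_i,p_j\rangle=nV(q(i,j))+o(n)$ uniformly in $i,j$.

(b) The smallest eigenvalue of the Gram matrix $(\langle p_i,p_j\rangle)$ is at least $d^{-o(1)}$.

(c) In the rotary case, $V$ is concave.

Informally, $nV(s)$ is the logit variance carried by wavelengths longer than $d^{1-s}$.

The encoding (2) with $\tau=\beta\sqrt n$ satisfies the assumption with $V(s)=\beta^2s$. Indeed, the integral in (2) is $nq(i,j)+O(1)$. For (b), the Fourier transform of a real unit vector $u$ satisfies $\int_0^\pi|\hat u|^2=\pi$ and $|\hat u|^2\le d$. So the smallest eigenvalue is at least $(\pi-1)/(\pi\log(\pi d))$. With $\tau=1$, the profile is $V=0$.

Every other profile also occurs. Take $\tau^2=nV(1)$ and

$$\langle p_i,p_j\rangle=\frac{\mathbf 1[i=j]}n+\frac{1-1/n}{V(1)}\int_0^1e^{-d^{2s-2}(i-j)^2}\,\mathrm dV(s).$$

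### 5.2 Spatial and Learning Indices

**Definition 1 (Cluster tree).** For $s\in[0,1]$, let $\mathcal C_s$ be the partition of $S$ obtained by cutting at every gap larger than $d^{1-s}$. The pairs $(s,C)$ with $C\in\mathcal C_s$ form a tree of total length $\int_0^1|\mathcal C_s|\,\mathrm ds=\ell(S)$.

Let $\hat V_s$ be the least concave majorant of $V$ on $[s,1]$, and set

$$\varphi(v)=\begin{cases}1+v/2,&v\le2,\\ \sqrt{2v},&v\ge2,\end{cases}\qquad F(s)=\int_s^1\varphi(\hat V_s'(t))\,\mathrm dt .$$

**Definition 2 (Learning index).** For a nonnegative measure $\nu$ of mass $2|S|$ on $S\times[0,1]$, define the *charge* $c(s,C)=2|C|-\nu(C\times[s,1])$ and

$$J(\nu)=\int F(s)\,\mathrm d\nu(i,s)-\frac12\int_0^1\sum_{C\in\mathcal C_s}c(s,C)^2\,\mathrm dV(s).$$

The learning index is $\mathcal L(S)=\max_\nu J(\nu)$.

### 5.3 Eigenspace Restructuring

The monomials are not exact eigenfunctions of attention kernels, but each is concentrated at one spectral scale.

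**Theorem 1 (Eigenspace restructuring).** Under Assumption-$p$, let $\mathcal K=K$ or $\Theta$ and fix $\epsilon>0$. All but $o(1)$ of the squared norm of $\chi_S$ lies in eigenspaces of $\mathcal K$ with eigenvalues in

$$\big[d^{-\mathcal L(S)-\epsilon},\ d^{-\mathcal L(S)+\epsilon}\big].$$

Moreover, $\langle\chi_S,\mathcal K\chi_S\rangle=d^{-\mathcal L(S)+o(1)}$.

To evaluate the index, put

$$\psi(k,v)=c\,\varphi(v)-\tfrac12c^2v\quad\text{with}\quad c=\min\{2k,\varphi(v)/v\}.$$

**Theorem 2 (The spanning tree law).** Let $V$ be a profile.

(a) If $V$ is concave, then $\mathcal L(S)=\int_0^1\sum_{C\in\mathcal C_s}\psi(|C|,V'(s))\,\mathrm ds$. In particular, for the encoding (2) with $\beta^2\ge2/3$,

$$\mathcal L(S)=\kappa(\beta)\,\ell(S),\qquad \kappa(\beta)=\begin{cases}(2+\beta^2)^2/(8\beta^2),&\beta^2\le2,\\ 1,&\beta^2\ge2.\end{cases}$$

(b) For every profile, $\mathcal L(S)\ge\ell(S)-o(1)$.

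(c) We have $\max_{|S|\le m}|\mathcal L(S)-\ell(S)|\to0$ for every $m$ if and only if $V$ is concave and $V'\ge2$ almost everywhere. This requires $V(1)\ge2$, and the only such profile with $V(1)=2$ is $V(s)=2s$.

### 5.4 Generalization

Let $\mathcal F(S)$ consist of the sets of size $|S|$ whose $j$-th gap lies in $[g_j/4,\lceil g_j/2\rceil]$ for each $j$, where $g_j$ is the $j$-th gap of $S$. Each gap has at least $g_j/4$ choices, and the first point has at least $d/2-m$. Hence $|\mathcal F(S)|\gtrsim d^{\ell(S)}$, and every member has $\ell=\ell(S)+o(1)$.

**Theorem 3.** Under Assumption-$p$, fix $r,\epsilon>0$ and run SGD with budget $T=\lceil d^r\rceil$. Use the kernel $K$, $\Theta$, or $K_H$ with $H\ge d^r$. Let $\sum_Sf_S^2\le1$.

(a) Suppose $|\mathcal L(S)-r|\ge\epsilon$ whenever $f_S\ne0$. Let $f=\sum_S\pm f_S\chi_S$ with independent uniform signs, and let $f_<$ collect the terms with $\mathcal L(S)<r$. Then $\mathbb E\|\bar f-f_<\|^2\to0$.

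(b) In the additive case, let $f=\sum_Sf_S\chi_S$, with $\mathcal L(S)\le r-\epsilon$ whenever $f_S\neq0$. Then $\mathbb E\|\bar f-f\|^2\to0$, uniformly over such $f$ and over all input distributions.

(c) Suppose $\ell(S)\ge r+\epsilon$. Let $f$ have independent $N(0,1/|\mathcal F(S)|)$ coefficients on $\mathcal F(S)$. Every algorithm given $T$ samples has expected squared error at least $1-o(1)$.

### 5.5 Remarks

1. Part (b) also holds, with the same proof, for every kernel $\mathcal K\succeq K$ with diagonal $O(n)$. Adding further trainable branches of bounded size preserves it.
2. A larger alphabet can be spelled with a bounded number of consecutive bits. This changes $\ell$ by $o(1)$.
3. The multiscale structure matters. If the $p_i$ are orthonormal, the kernel is invariant under permutations of positions. Then $\langle\chi_S,\mathcal K\chi_S\rangle\le\operatorname{tr}\mathcal K/\binom d{|S|}$, which is no better than an MLP.

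## 6. Interpretation of the Main Results

**Logits of order one.** Here $V=0$ and $\mathcal L(S)=2|S|$. There is no spatial structure, and the index is twice that of an MLP.

**Small $\beta$.** If $\beta^2\le2/(4|S|-1)$, Theorem 2(a) gives

$$\mathcal L(S)=(2-\beta^2)|S|-4\beta^2\sum_{\{i,j\}\subseteq S}q(i,j)+o(1).$$

Space enters through a discount for each nearby pair.

**Intermediate $\beta$.** For $2/3\le\beta^2<2$, interactions are learned in the order of their spanning tree lengths. Every exponent is too large by the factor $\kappa(\beta)\in(1,4/3]$.

**Large $\beta$ and high-resolution CNNs.** For $\beta\ge\sqrt2$, we have $\mathcal L=\ell$. In a deep CNN of [1], the index of $\chi_S$ is the length of the subtree joining its pixels to the output. Adding the pixels from left to right shows that it equals

$$1+\sum_j\log_d(\text{size of the smallest receptive field containing } i_j\text{ and }i_{j+1})\ \ge\ \ell(S).$$

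Suppose the receptive fields have sizes $d^{a_1}<\dots<d^{a_L}=d$, and put $a_0=0$. Some $l$ has $a_l-a_{l-1}\ge1/L$. On $m$ points with gaps $d^{a_{l-1}}$, the CNN's index exceeds $\ell$ by at least $(m-1)/L$. One attention layer therefore attains a limit that the high-resolution CNNs of [1] can approach only as their depth grows.

**Geometric frequencies.** Since $\tau^2=(V(1)+o(1))\log d$, the optimal index needs logit variance at least $(2-o(1))\log d$. At that variance, every range of octaves must receive its proportional share. This is the spacing chosen in [2, 3]. If all wavelengths are shorter than $d^{a}$ for some $a<1$, then $V$ vanishes near zero and no $\beta$ is optimal.

## 7. Additional Related Work

Convolutional kernel spectra were studied further in [4, 5]. Hron et al. [6] derived infinite-head attention kernels. Fu et al. [7] proved sample-complexity upper bounds for random-feature ReLU attention and permutation-invariant targets. Lavie et al. [8] used permutation symmetry to bound learnability in the infinite-width limit. Cordonnier et al. [9] showed that attention with chosen weights can express convolution. To our knowledge, no earlier work gives matching exponents for interactions of arbitrary geometry, or derives a convolutional hierarchy from randomly initialized attention.

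The scale $\beta\sqrt{\log d}$ and a transition at $\sqrt2$ appear in Giorlandino and Goldt [10], who model signal propagation through attention by the random energy model. Other critical scalings are studied in [11, 12]. These works concern the concentration of attention weights. By Remark 3, concentration alone does not produce locality.

Our proof computes joint moments of a Gibbs measure. For a linear profile, the one-point exponent and its change of form at $\beta^2=2/3$ are the *pre-freezing* phenomenon of Fyodorov [13]; see Wong [14] for rigorous results. Chataignier and Pain [15] obtain the same exponents for overlaps of branching Brownian motion. Cao et al. [16] predict related correlations from Liouville field theory. The function $F$ is the known free energy of the continuous random energy model [18, 19], and Lemma 2 adapts the classical argument. Proposition 1 treats any number of points, any geometry and any continuous profile.

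## 8. Discussion and Conclusion

The space–frequency principle of [1] does not need a hierarchy in the wiring. A positional encoding and a sufficiently sharp softmax generate one, and they yield the optimal learning index.

Our results concern one linearized layer with a fixed query, binary tokens and bounded degree. They determine exponents, and the $d^{o(1)}$ factors may matter at practical lengths. Below the critical scale, the excess cost is proved for SGD; estimators that invert the kernel may need fewer samples. We do not treat feature learning, where [10] reports poor training above the critical scale. Whether initializing near that scale retains the present benefit is open.

## Appendix A. The Crucial Estimate

Let $Z$ be a centered Gaussian vector with $\operatorname{Cov}(Z_i,Z_j)=nV(q(i,j))+o(n)$. The positional logits are of this form. When one set $S$ is under discussion, we write $m=|S|$.

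**Proposition 1.** $M(S):=\mathbb E\prod_{i\in S}\operatorname{softmax}(Z)_i^2=d^{-\mathcal L(S)+o(1)}$.

### A.1 Gaussian comparison

**Lemma 1.** Let $p\ge0$ and $\Phi(y,z)=e^{2(y_1+\dots+y_m)}(\sum_je^{z_j})^{-p}$, where $m=0$ is allowed. Changing every covariance of a centered Gaussian vector $(y,z)$ by at most $\delta$ changes $\log\mathbb E\Phi$ by at most $C_{m,p}\delta$. It changes $\mathbb E\log\sum_je^{z_j}$ by at most $\delta$.

*Proof.* We use the standard interpolation of Slepian and Kahane. Along the segment between two covariance matrices $\Sigma,\Sigma'$, the derivative of $\mathbb EG$ is $\frac12\sum_{j,k}(\Sigma'-\Sigma)_{jk}\mathbb E\,\partial_j\partial_kG$. The gradient of $\log\sum e^{z_j}$ has $\ell^1$ norm 1, and its Hessian has entrywise $\ell^1$ norm at most 2. This proves the second claim. It also gives $\sum_{j,k}|\partial_j\partial_k\Phi|\le((2m+p)^2+2p)\Phi$, which proves the first. ∎

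By the Gaussian Poincaré inequality, $\log\sum e^{z_j}$ has variance at most $\max_j\operatorname{Var}z_j$. So, for Gaussians of variance $O(n)$ with any means, and a bounded number of index sets $B_l$,

$$\mathbb E\log\sum_l\sum_{j\in B_l}e^{z_j}\le\max_l\mathbb E\log\sum_{j\in B_l}e^{z_j}+O(\sqrt n). \tag{3}$$

### A.2 The free energy of an interval

For $\alpha=(i,s)$, let $I_\alpha=\{j\in[d]:|i-j|\le d^{1-s}\}$. Let $\bar Z_\alpha$ be the average of $Z$ over $I_\alpha$, and put

$$\Delta_\alpha=\log\sum_{j\in I_\alpha}e^{Z_j-\bar Z_\alpha}\ge0.$$

For any $j$, all but an $O(1/n)$ fraction of $j'\in I_\alpha$ satisfy $q(j,j')=\min\{s,q(i,j)\}+o(1)$. Applying this once and then twice gives, up to $o(n)$,

$$\operatorname{Cov}(\bar Z_{i,s},Z_j)=nV(\min\{s,q(i,j)\}),\qquad \operatorname{Cov}(\bar Z_{i,s},\bar Z_{j,t})=nV(\min\{s,t,q(i,j)\}). \tag{4}$$

**Lemma 2.** The function $F$ is continuous and nonincreasing. For each fixed $p>0$, uniformly in $\alpha=(i,s)$,

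$$\mathbb E\Delta_\alpha\le nF(s)+o(n),\qquad \log\mathbb Ee^{-p\Delta_\alpha}\le-pnF(s)+o(n).$$

*Proof.* It suffices to prove both bounds, with $F(s)$ on the right, along arbitrary sequences $\alpha_d=(i_d,s_d)$ with $s_d\to s$. Jensen's inequality then gives $\mathbb E\Delta_{\alpha_d}/n\to F(s)$ along every such sequence, which implies continuity and uniformity. Monotonicity follows because $\mathbb E\Delta_\alpha=\mathbb E\log\sum_{I_\alpha}e^{Z_j}$ increases with the interval.

By (4), the variables $X_j=Z_j-\bar Z_\alpha$, $j\in I_\alpha$, have covariances $n(V(q(j,j'))-V(s))+o(n)$. If $s=1$, then $\Delta_\alpha\ge0$ and $\mathbb E\Delta_\alpha\le\log\sum\mathbb Ee^{X_j}=o(n)$, which suffices. Assume $s<1$.

*Reduction to a tree.* Fix $k$. Put $\rho=(1-s)/k$, $s_l=s+l\rho$ and $v_l=(V(s_l)-V(s_{l-1}))/\rho$. Number the points of $I_\alpha$ with $k$ digits in base $b=\lceil|I_\alpha|^{1/k}\rceil$, and split them into $2^k$ classes by the parities of their digits.

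Two points of one class that first differ at digit $l$ have distance between $b^{k-l}$ and $b^{k-l+1}$. Their overlap therefore lies in $[s_{l-1},s_l]$, up to $o(1)$. Consider the tree of digit strings with independent $N(0,n\rho v_l)$ variables on its level-$l$ edges. On each class, the covariances of $X$ and of the path sums differ by at most $n\rho\max_lv_l+o(n)$. Here $\rho\max_l v_l\to0$ as $k\to\infty$.

Each class is contained in a full tree with branching $d^{\rho+o(1)}$, and the all-even class contains such a tree. By Lemma 1 and (3), it suffices to treat these trees and let $k\to\infty$.

Let $\hat v_l$ be the slopes of the concave majorant of the points $(s_l,V(s_l))$, and put $F_k=\rho\sum_l\varphi(\hat v_l)$. These majorants converge uniformly to $\hat V_s$, so their derivatives converge almost everywhere. Since $\varphi(v)^2\le4+2v$, uniform integrability gives $F_k\to F(s)$.

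Set $\zeta_l=\min\{1,\sqrt{2/\hat v_l}\}$. This sequence is nondecreasing and is constant on each linear piece of the majorant. Hence

$$F_k=\rho\sum_l\Big(\frac1{\zeta_l}+\frac{\zeta_lv_l}2\Big)=\rho\sum_l\Big(1-\frac{\zeta_l^2v_l}2+\zeta_lv_l\Big),\qquad \sum_{l'\le l}\zeta_{l'}^2v_{l'}\le2l. \tag{5}$$

*Upper bound.* Let $\Xi_l$ be the sum of the exponentiated path sums below a level-$l$ vertex. Subadditivity of $x\mapsto x^{\zeta_l}$ gives

$$\|\Xi_{l-1}\|_{L^{\zeta_l}}\le d^{\rho(1/\zeta_l+\zeta_lv_l/2)+o(1)}\|\Xi_l\|_{L^{\zeta_l}}.$$

Since $\zeta_l\le\zeta_{l+1}$, we can iterate to get $\mathbb E\log\Xi_0\le\log\|\Xi_0\|_{L^{\zeta_1}}\le nF_k+o(n)$.

*Negative moments.* Fix $\delta\in(0,1)$ and put $\theta_l=(1-\delta)\zeta_l$. Call a level-$l$ edge good if its variable is at least $n\rho\theta_lv_l$. This has probability $d^{-\rho\theta_l^2v_l/2+o(1)}$.

Given the previous levels, the number of good paths to level $l$ is binomial. By (5), every partial sum of $1-\theta_l^2v_l/2$ is positive. So Chernoff's bound shows that, with probability at least $1-e^{-d^c}$ for some $c>0$, each count is at least half its conditional mean. On this event,

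$$\log\Xi_0\ge n\rho\sum_l(1-\theta_l^2v_l/2+\theta_lv_l)-o(n).$$

On the complement, bound $\Xi_0$ below by a single path and use Cauchy–Schwarz. The contribution to $\mathbb E\Xi_0^{-p}$ is at most $e^{-d^c/2}d^{O(1)}$. Letting $\delta\to0$ and using (5) finishes the proof. ∎

### A.3 Proof of Proposition 1

For $(i,s),(j,t)\in S\times[0,1]$, define

$$\Gamma((i,s),(j,t))=\int_0^{\min(s,t)}\mathbf 1[i,j\text{ share a cluster of }\mathcal C_u]\,\mathrm dV(u)=V(\min\{s,t,q(i,j)\})+o(1). \tag{6}$$

The second equality holds because the largest gap of $S$ between $i$ and $j$ is within a factor $m$ of $|i-j|$. Put

$$\sigma=2\sum_{i\in S}\delta_{(i,1)}-\nu,\qquad U(\alpha)=\int\Gamma(\alpha,\cdot)\,\mathrm d\sigma,\qquad \mathcal E=\int U\,\mathrm d\sigma .$$

Then $J(\nu)=\int F\,\mathrm d\nu-\mathcal E/2$. This is weakly continuous in $\nu$, so a maximizer exists. Fix one. Differentiating toward point masses gives $\int(F+U)\,\mathrm d\nu=2m\max(F+U)$. Therefore

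$$\mathcal L(S)=\tfrac12\mathcal E-2\sum_{i\in S}U(i,1)+2m\max(F+U). \tag{7}$$

Let $\Lambda=2\sum_{i\in S}Z_i-\int\bar Z_\alpha\,\mathrm d\nu(\alpha)$. By (4) and (6), $\operatorname{Var}\Lambda=n\mathcal E+o(n)$.

*Upper bound.* For every $\alpha$, we have $\log\sum_je^{Z_j}\ge\bar Z_\alpha+\Delta_\alpha$. So, for conjugate exponents $p,p'$,

$$M(S)\le\mathbb Ee^{\Lambda-\int\Delta\,\mathrm d\nu}\le e^{-n\int F\mathrm d\nu}\;e^{p'\operatorname{Var}\Lambda/2}\;\big\|e^{-\int(\Delta-nF)\mathrm d\nu}\big\|_{L^p}.$$

The last factor is at most $e^{o(n)}$, by Jensen's inequality for $\nu/2m$ and Lemma 2. Letting $p'\downarrow1$ gives $M(S)\le d^{-\mathcal L(S)+o(1)}$.

*Lower bound.* Let $\mu_j=\operatorname{Cov}(Z_j,\Lambda)$, and let $i$ be a point of $S$ nearest to $j$. The triangle inequality gives $q(i',j)=\min\{q(i,j),q(i,i')\}+o(1)$ for all $i'\in S$. Hence

$$\mu_j=nU(i,q(i,j))+o(n). \tag{8}$$

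Fix $k$. Group the positions $j$ by their nearest point $i$ and by the interval $[s,s+1/k]$, $s\in\frac1k\mathbb Z$, that contains $q(i,j)$. Each group lies in $I_{i,s}$, and $U(i,\cdot)$ varies on that interval by at most $4m(V(s+1/k)-V(s))$. Apply (3) and Lemma 2, then let $k\to\infty$. For each $\lambda\in[0,1]$, this gives

$$\mathbb E\log\sum_je^{Z_j+\lambda\mu_j}\le n\max(F+\lambda U)+o(n). \tag{9}$$

Tilting the law of $Z$ by $e^\Lambda$ shifts its mean to $\mu$, at relative entropy $\frac12\operatorname{Var}\Lambda$. By Jensen's inequality,

$$\log M(S)\ge2\sum_{i\in S}\mu_i-2m\,\mathbb E\log\sum_je^{Z_j+\mu_j}-\tfrac12\operatorname{Var}\Lambda .$$

By (7)–(9), the right side is at least $-n\mathcal L(S)-o(n)$. ∎

## Appendix B. Proof of Theorem 2

Since $F(1)=0$, Fubini's theorem gives

$$J=\int_0^1\sum_{C\in\mathcal C_s}\Big(c(s,C)\,|\mathrm dF(s)|-\tfrac12c(s,C)^2\,\mathrm dV(s)\Big). \tag{10}$$

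Call a function $c$ on the cluster tree *feasible* if $0\le c\le2|C|$, it is nondecreasing along edges, and at each branch point its incoming value is at most the sum of its outgoing values.

Every feasible $c$ is the charge of some $\nu$, except at countably many $s$. To construct $\nu$, place the decrements of $2|C|-c$ along the edges and at the branch points, its final values at the leaves, and the remaining mass at the root. Assign the mass at $(s,C)$ to $(\min C,s)$. The exceptional $s$ do not affect (10), because $F$ and $V$ are continuous.

**(a)** For concave $V$, the integrand of (10) is $c\varphi(V')-c^2V'/2$. Over $c\le2|C|$, it is maximized at

$$c(s,C)=\min\{2|C|,\ \varphi(V'(s))/V'(s)\}. \tag{11}$$

This choice is feasible, since $\varphi(v)/v$ is decreasing and $k\mapsto\min\{2k,z\}$ is subadditive for $z\ge0$. If $V'=\beta^2\ge2/3$, then $\varphi(\beta^2)/\beta^2\le2$. So $\psi(k,\beta^2)=\varphi(\beta^2)^2/(2\beta^2)=\kappa(\beta)$ for every $k\ge1$.

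**(b)** By (6), all members of $\mathcal F(S)$ have index $\mathcal L(S)+o(1)$. Also $\sum_{|S'|=m}M(S')\le1$. Proposition 1 now gives $d^{\ell(S)-\mathcal L(S)-o(1)}\le1$.

**(c)** Sufficiency follows from (a), since $\psi(k,v)=1$ for $v\ge2$. For necessity, note that $\psi(1,v)>1$ when $v<2$.

For $a<1$, let $c_a=\min\{2,\varphi(\hat V_a')/\hat V_a'\}$, a nondecreasing function on $[a,1]$. On the contact set $\{V=\hat V_a\}$ we have $F(s)=\int_s^1\varphi(\hat V_a')$, and off that set $c_a$ is locally constant. Integration by parts therefore gives, for every contact point $b$,

$$\int_a^b\big(c_a|\mathrm dF|-\tfrac12c_a^2\,\mathrm dV\big)=\int_a^b\psi(1,\hat V_a')\,\mathrm ds\ \ge\ b-a. \tag{12}$$

Suppose $\mathcal L=\ell+o(1)$ for every $m$. Testing a singleton with $c_0$ shows that $\hat V_0'\ge2$ almost everywhere. It remains to show that $V=\hat V_0$.

Otherwise, let $(a,b)$ be a component of $\{V<\hat V_0\}$. There $\hat V_0$ has a constant slope $v\ge2$, and $c_0=z:=\sqrt{2/v}\le1$. Fix $t\in(a,b)$ and put $B=z^2(V(t)-V(a))/2$. Then $B<t-a$.

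We have $\varphi(y)\le1/z+zy/2$ for all $y\ge0$, with equality at $y=v$. Since $b$ is also a contact point of $\hat V_t$,

$$F(a)-F(b)=\frac{b-a}z+\frac z2(V(b)-V(a)),\qquad F(t)-F(b)\le\frac{b-t}z+\frac z2(V(b)-V(t)).$$

Thus $z(F(a)-F(t))\ge t-a+B$. The constant charge $z'=(1+\delta)z$ on $(a,t)$ therefore contributes at least $(1+\delta)(t-a-\delta B)$ to (10). For small $\delta>0$, this equals $t-a+\epsilon_0$ with $\epsilon_0>0$.

Take $m$ points with gaps $\lceil d^{1-t}\rceil$. Up to an error $o(1)$ in (6), their tree is a trunk $[0,t]$ with $m$ branches. Use the charge $c_0$ on $[0,a]$, $z'$ on $(a,t)$, and $\max\{c_t,z'/m\}$ on each branch. This is feasible, so (12) gives

$$\mathcal L(S)\ge t+\epsilon_0+m(1-t)-\frac{z'^2V(1)}{2m}-o(1).$$

But $\ell(S)=t+m(1-t)+o(1)$, a contradiction for large fixed $m$. The last assertion follows by integrating $V'\ge2$. ∎

## Appendix C. Proof of the Eigenspace Restructuring Theorem

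In the additive case, the logits are $Z_i+\xi x_i$, where $\xi\sim N(0,\tau^2)$ is independent of $Z$. In the rotary case, they are $Z_i^{x_i}$ for independent copies $Z^\pm$ of $Z$. We call a quantity *negligible* if it is smaller than every power of $1/d$. Note that $\mathcal L(S)\le2mF(0)$ is bounded.

**Lemma 3.** $\langle\chi_S,\Theta\chi_S\rangle\le d^{-\mathcal L(S)+o(1)}$.

**Lemma 4.** Fix $\epsilon>0$ and let $d$ be large.

(i) There is $g_S$ with $\|g_S\|_K^2\le d^{\mathcal L(S)+\epsilon}$ and $\|g_S-\chi_S\|=o(1)$.

(ii) In the additive case, if $f=\sum f_S\chi_S$ and $\sum f_S^2\le1$, there is $g$ with $\|g\|_K^2\le\sum f_S^2d^{\mathcal L(S)+\epsilon}$ and $\max_x|g(x)-f(x)|\le1/d$.

*Proof of Theorem 1.* We have $K\preceq\mathcal K\preceq\Theta$. By Lemma 3 and Markov's inequality, the spectral mass of $\chi_S$ above $d^{-\mathcal L(S)+\epsilon}$ is $o(1)$. Let $\Pi$ project onto eigenvalues below $d^{-\mathcal L(S)-\epsilon}$. Lemma 4(i), applied with $\epsilon/2$, gives

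$$\|\Pi\chi_S\|\le\|\chi_S-g_S\|+d^{-(\mathcal L(S)+\epsilon)/2}\|g_S\|_{\mathcal K}=o(1).$$

The last claim follows from this and Lemma 3. ∎

### C.1 Proof of Lemma 3

Fix $w$ and the coordinates of $x$ outside $S$. Let $u_i(\pm)$ be the exponentiated logit at $i$ when $x_i=\pm1$. Put $\bar u_i=\max_\pm u_i(\pm)$ and $R=\sum_{j\notin S}u_j(x_j)$.

For $\theta\in[0,1]^S$, let each $i\in S$ carry both tokens, with weights $\theta_iu_i(+)$ and $(1-\theta_i)u_i(-)$. An attention average of bounded features then has the form $N(\theta)/D(\theta)$, with $N$ and $D$ affine. Moreover, $D\ge R$, $\|N\|\lesssim D$ and $\|\partial_iN\|+|\partial_iD|\lesssim\bar u_i$.

The mixed derivative of $N/D$ in the variables of any $B\subseteq S$ is therefore $O(\prod_{i\in B}\bar u_i/R)$. By the product rule, the same holds for $C_w$. The average against $\chi_S$ over $x_S$ is $2^{-m}$ times the integral of the mixed derivative over $[0,1]^S$. Since $\tau^2=O(n)$, Jensen's inequality gives

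$$\langle\chi_S,\Theta\chi_S\rangle\lesssim n\,\mathbb E_{x,w}\min\Big\{1,\prod_{i\in S}(\bar u_i/R)^2\Big\}. \tag{13}$$

Call $x$ *regular* if, for every $j$ and each sign $c$, some position $\pi_c(j)\notin S$ within distance $n^2$ of $j$ carries the token $c$. Irregular inputs have probability at most $2d\cdot2^{m-n^2}$, which is negligible. For regular $x$,

$$R_c(Z):=\sum_{j\notin S,\ x_j=c}e^{Z_j}\ge\frac1{2n^2+1}\sum_je^{Z_{\pi_c(j)}}.$$

Moving positions by at most $n^2$ changes overlaps by $o(1)$. So Lemma 1, and Lemma 2 with $s=0$, give for $B\subseteq S$ and every fixed $p>0$

$$\mathbb E\prod_{i\in B}\Big(\frac{e^{Z_i}}{R_c(Z)}\Big)^2\le d^{o(1)}M(B),\qquad \mathbb ER_c(Z)^{-p}\le d^{-pF(0)+o(1)}. \tag{14}$$

In the additive case, $\bar u_i/R\le e^{Z_i}/R_c(Z)$ with $c=\operatorname{sign}\xi$. The lemma follows from (13), (14) and Proposition 1.

In the rotary case, $(\bar u_i/R)^2\le\sum_c(e^{Z_i^c}/R_c(Z^c))^2$. By independence, (13) is at most $d^{o(1)}\sum_{B\subseteq S}M(B)M(S\setminus B)$, where $M(\emptyset)=1$. The function $\psi(\cdot,v)$ is concave and vanishes at zero, so it is subadditive. Each cluster of $B$ or of $S\setminus B$ lies in a cluster of $S$. Theorem 2(a) thus gives $\mathcal L(S)\le\mathcal L(B)+\mathcal L(S\setminus B)$, which finishes the proof. ∎

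### C.2 Proof of Lemma 4: additive encodings

Two facts will be used for both encodings. First, let $h(x)=\sum_ia_i(x)x_i$. For a constant $b$ and a square-integrable function $\Psi$ of the head's Gaussian variables,

$$\|b+\mathbb E[\Psi h]\|_K^2\le b^2+2\,\mathbb E\Psi^2. \tag{15}$$

Second, Assumption-$p$(b) lets us write $Z=Y+W$. Here the $W_j$ are independent $N(0,\gamma^2)$ variables, independent of $Y$, with $d^{-o(1)}\le\gamma\le1/n$. Appendix A applies to $Y$ as well.

We prove (ii), which implies (i). By the triangle inequality, we may assume that all sets have the same size $m$.

*Extracting a power.* Put $u=\langle\operatorname{softmax}(Z),x\rangle\in[-1,1]$ and $t=\tanh\xi$. Then

$$h(x)=\frac{u+t}{1+tu}=\sum_{k\ge0}t^kP_k(u),\qquad P_0=u,\quad P_k=(1-u^2)(-u)^{k-1}\ \ (k\ge1).$$

Here $|P_k|\le1$ and $\deg P_k=k+1$. So $u^m=b+\sum_{k<m}b_kP_k(u)$ for some constants $b,b_k$.

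Fix $N>m$ and polynomials $r_k$ with $\int_0^1r_k(t)t^l\,\mathrm dt=\mathbf 1[k=l]$ for $k,l<N$. For $\delta\le1/2$, the density $\varrho$ of $t$ is $\gtrsim1/\tau$ on $[0,\delta]$. Define

$$\Psi_0(t)=\frac{\mathbf 1[0\le t\le\delta]}{\varrho(t)}\sum_{k<m}b_k\delta^{-k-1}r_k(t/\delta).$$

Then, uniformly in $u$,

$$b+\mathbb E_t[\Psi_0h]=u^m+O(\delta^{N-m}),\qquad \mathbb E\Psi_0^2=O(\tau\delta^{-2m}). \tag{16}$$

*Extracting the monomials.* Let $y=\operatorname{softmax}(Y)$ and $y_S=\prod_{i\in S}y_i$. Set

$$\Psi_1=\sum_S\frac{f_S\,y_S}{m!\,\mathbb Ey_S^2}\prod_{i\in S}\frac{W_ie^{-\gamma^2/2}}{\gamma^2},\qquad \Psi=\Psi_1\Big(\sum_jy_je^{W_j}\Big)^m .$$

Then $\Psi u^m=\Psi_1(\sum_jy_je^{W_j}x_j)^m$. Each factor $W_ie^{-\gamma^2/2}/\gamma^2$ has mean zero, and its product with $e^{W_i}$ has mean one. After expanding the power, only the $m!$ orderings of each $S$ survive. Hence $\mathbb E[\Psi u^m]=f(x)$ for every $x$.

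Given $Y$, the function $\Psi_1$ is a degree-$m$ polynomial in $W$. Gaussian hypercontractivity gives $\mathbb E_W\Psi_1^4\le9^m(\mathbb E_W\Psi_1^2)^2$. Jensen's inequality gives $\mathbb E_W(\sum_j y_je^{W_j})^{4m}=O(1)$. By Cauchy–Schwarz, orthogonality in $W$, and Proposition 1 for $Y$,

$$\mathbb E\Psi^2\lesssim\mathbb E\Psi_1^2\le\gamma^{-2m}\sum_S\frac{f_S^2}{\mathbb Ey_S^2}\le\sum_Sf_S^2\,d^{\mathcal L(S)+o(1)}.$$

Take $g=b\,\mathbb E\Psi+\mathbb E[\Psi_0\Psi h]$, with $\delta=d^{-\epsilon/(4m)}$ and $N$ a large constant. Both claims follow from (15) and (16). ∎

### C.3 Proof of Lemma 4: rotary encodings

We have $\chi_S=\prod_{i\in S}(2\cdot\mathbf 1[x_i=1]-1)$, and $M(B)\ge M(S)$ for $B\subseteq S$. So it suffices to prove (i) with $\mathbf 1[x_S\equiv1]$ in place of $\chi_S$.

Write $Z^+=Y+W$. Apply Sec. A.3 to $Y$, with the maximizer whose charge is (11). Since $0\le cV'\le\varphi(V')$, we have $0\le U(i,s)\le F(0)-F(s)$. Hence $\max(F+\lambda U)=F(0)$ for all $\lambda\in[0,1]$.

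Fix $\lambda\in(0,1)$. Let $Q$ be the law tilted by $G=\exp(\lambda\Lambda-\frac12\lambda^2\operatorname{Var}\Lambda)$. It shifts $Y$ by $\lambda\mu$ and leaves $W$ and $Z^-$ unchanged. Put

$$y_j=(e^{Y_j}+e^{Z_j^-})\,d^{-F(0)}.$$

By (8), (9) and Chebyshev's inequality, there is an event $\mathcal G$, determined by $(Y,Z^-)$ and with $Q(\mathcal G)\to1$, on which

$$G\le d^{\lambda^2\mathcal E/2+o(1)},\qquad Y_i=\lambda nU(i,1)+o(n)\ \ (i\in S),\qquad \sum_jy_j\le d^{o(1)}.$$

Let $D_\pm(x)=\sum_{j:x_j=\pm1}e^{Z_j^\pm}$ and $D=D_++D_-$, so that $h=1-2D_-/D$. Take $\Psi=\mathbf 1_{\mathcal G}\,G\prod_{i\in S}(W_i/\gamma^2)$. Then $\mathbb E\Psi^2\le d^{\lambda^2\mathcal E/2+o(1)}$. Gaussian integration by parts in the $W_i$, $i\in S$, gives

$$\mathbb E[\Psi h(x)]=2(-1)^{m+1}m!\,\mathbf 1[x_S\equiv1]\,\mathcal R(x),\qquad \mathcal R(x)=\mathbb E_Q\Big[\mathbf 1_{\mathcal G}\frac{D_-}{D}\prod_{i\in S}\frac{e^{Z_i^+}}{D}\Big].$$

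In $\mathcal R$ we set $x_S\equiv1$, so the integrand lies in $[0,1]$. We show that $\mathcal R$ is nearly constant.

Outside an event of negligible probability in $(x,W,Z^-)$, we have $\max_j|W_j|\le1$, and $D_-\ge d^{F(0)-o(1)}$ at $x$ and at all its neighbors. The second claim follows from (14), Markov's inequality with $p$ arbitrarily large, and a union bound.

On $\mathcal G$ and outside this event, both $D$ and $D_-$ equal $d^{F(0)+o(1)}$. The integrand is then $r_0d^{o(1)}$, where

$$r_0=d^{\lambda\sum_{i\in S}U(i,1)-mF(0)}.$$

Flipping $x_j$ changes it by at most $r_0d^{o(1)}y_j$. Thus $\mathbb E_x\mathcal R=r_0d^{o(1)}$. Up to a negligible term, the Poincaré inequality on the cube gives

$$\operatorname{Var}_x\mathcal R\le r_0^2d^{o(1)}\sum_j\big(\mathbb E_Q[\mathbf 1_{\mathcal G}y_j]\big)^2\le r_0^2d^{o(1)}\max_j\mathbb E_Q[\mathbf 1_{\mathcal G}y_j].$$

Under $Q$, the variables $Y_j$ and $Z_j^-$ have variance $O(n)$ and mean at most $\lambda nF(0)+o(n)$. Since $F(0)\ge1$, a Gaussian tail bound gives $Q(y_j>d^{-(1-\lambda)/2})\le d^{-c}$ for some $c>0$. Also $y_j\le d^{o(1)}$ on $\mathcal G$. The maximum above is therefore polynomially small, and $\operatorname{Var}_x\mathcal R=o((\mathbb E_x\mathcal R)^2)$.

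It follows that $g=\mathbb E[\Psi h]/(2(-1)^{m+1}m!\,\mathbb E_x\mathcal R)$ satisfies $\|g-\mathbf 1[x_S\equiv1]\|=o(1)$. By (15) and (7),

$$\log_d\|g\|_K^2\le\tfrac12\lambda^2\mathcal E-2\lambda\sum_{i\in S}U(i,1)+2mF(0)+o(1)\le\mathcal L(S)+2m(1-\lambda)F(0)+o(1).$$

Choose $\lambda$ close enough to 1. ∎

## Appendix D. Proof of Theorem 3

We first transfer approximants to finitely many heads. Any $g$ of finite $K$-norm can be written as $b+\mathbb E\langle\Psi(w),A_w\rangle$ with $b^2+\mathbb E\|\Psi\|^2=\|g\|_K^2$. Replacing the expectation by the average over the heads gives $g_H$ with

$$\mathbb E\|g_H\|_{K_H}^2\le\|g\|_K^2,\qquad \mathbb E(g_H(x)-g(x))^2\le2\|g\|_K^2/H\quad\text{for every }x.$$

Also $\mathbb EK_H=K$. The arguments below therefore cover all three kernels.

**(a)** Write $f=f_<+f_>$. Replace each $\chi_S$ in $f_<$ by the function $g_S$ of Lemma 4(i), applied with $\epsilon/2$, and call the result $g$. Averaging over the signs gives $\mathbb E\|g\|_K^2\le d^{r-\epsilon/2}$ and $\mathbb E\|g-f_<\|^2=o(1)$. By (1),

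$$\mathbb E\|\bar f-f\|^2\le\|f_>\|^2+o(1).$$

By Lemma 3 and the independence of the signs, $\mathbb E\langle f_>,\mathcal Kf_>\rangle\le d^{-r-\epsilon/2}$. So Cauchy–Schwarz and (1) give

$$\mathbb E|\langle\bar f,f_>\rangle|\le\big(\mathbb E\|\bar f\|_{\mathcal K}^2\cdot\mathbb E\langle f_>,\mathcal Kf_>\rangle\big)^{1/2}=o(1).$$

The claim follows from the identity

$$\|\bar f-f_<\|^2=\|\bar f-f\|^2-\|f_>\|^2+2\langle\bar f,f_>\rangle .$$

**(b)** Insert the function $g$ of Lemma 4(ii), applied with $\epsilon/2$, into (1). Its error is uniform in $x$, so the bound holds for every input law.

**(c)** The $T$ labels reveal at most $T$ linear functionals of an isotropic Gaussian coefficient vector. The remaining directions keep their prior law. The Bayes risk is therefore at least $1-T/|\mathcal F(S)|=1-O(d^{-\epsilon})$. ∎
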